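# Near-Optimal Generalization from Overlapping Bags in Injective Multiple Instance Regression with Oblivious Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple instance regression (MIR), each bag of instances carries the label of one hidden primary instance. Chauhan et al. [2024] proved a generalization bound, exponential in the bag size, for independent bags. They also studied *injective* MIR, in which bags overlap and no instance is primary twice, but gave no generalization guarantee for it.

We determine the worst-case statistical complexity of injective MIR, up to logarithmic factors, for every pattern of overlaps. We assume i.i.d. instances with bounded labels. The bags and primary instances must be chosen independently of the data, and are otherwise arbitrary. The governing quantity is $N$, the least squared Euclidean norm of a fractional assignment of bags to instances.

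For $n$ instances and any bounded class of pseudo-dimension $d$ containing the target, a polynomial-time reduction to least squares attains mean squared error $O(d\log n/N)$. If labels are noisy, the reduction is given the standard deviation of the target. Conversely, on every system of bags of size at most $k$, every learner has worst-case error $\Omega(\min\{1,d/(N\log 4k)\})$ with noisy labels. It has constant error even without noise once $d\ge 24N\log 4k$. The lower bound uses the van der Waerden permanent inequality to construct a random matching whose edges remain hard to predict as they are revealed.

## 1 INTRODUCTION

Supervised regression assumes that each label comes attached to its feature-vector. Often a label can only be traced to a set of candidates, such as the frames in a time window or the records that fit a partial identifier. *Multiple instance regression* (MIR) [Ray and Page, 2001] models this situation. Each candidate set is a *bag*, and its label is that of an unknown *primary* instance in it. The aim is to predict the labels of new individual instances.

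Chauhan et al. [2024] asked when training on bags gives such a predictor. They showed that roughly $d\,\varepsilon^{-4k}$ independent bags of $k$ i.i.d. instances suffice for mean squared error (mse) $\varepsilon$ over a class of pseudo-dimension $d$. They also observed that bags overlap in applications. For this case they formulated *injective* MIR, where an instance is primary for at most one bag, and proposed a heuristic that trains a weighted assignment of bags to instances. They left open generalization for non-i.i.d. bags and the computational treatment of non-linear regressors.

Overlap has two opposing effects. Bags that share instances are dependent, which suggests that they are worth less than independent bags. They also compete for primary instances, which can reveal the origin of a label. We show that one convex program accounts for both effects.

Consider $m$ bags of size at most $k$ on $n$ instances. A *fractional assignment* spreads a unit of weight from each bag over its instances, so that no instance receives more than a unit in total. Define the *effective size* of the system by

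$$N=\min\Big\{\sum_{j,i}u_{ji}^2\ :\ (u_{ji})\text{ is a fractional assignment}\Big\},$$

and let $W$ be the minimizer. Throughout, the instances are i.i.d. with labels in $[-1,1]$. The bags and the injective choice of primary instances are *oblivious*, meaning independent of the features and labels. The learner has no prior on that choice.

**Theorem 1.1** (generalization from overlapping bags, informal). *Let $\mathcal F$ be a class of $[-1,1]$-valued regressors of pseudo-dimension $d$ that contains the target $f^*$. For noise-free labels, there is an algorithm that solves one convex quadratic program and $m$ least-squares problems over $\mathcal F$, and with probability $1-\delta$ has instance-level mse*

$$O\big((d\log n+\log(1/\delta))/N\big).$$

*For finite $\mathcal F$, the term $d\log n$ can be replaced by $\log(n|\mathcal F|)$. The same holds for noisy labels if the algorithm is given the standard deviation of $f^*$.*

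Our main result is a converse that holds for each bag system individually.

**Theorem 1.2** (lower bound for every bag system, informal). *For every bag system and every $d$, there are $2^d$ bounded linear regressors on $\mathbb R^d$, all with the same standard deviation, on which every learner has worst-case expected mse*

$$\Omega\big(\min\{1,\ d/(N\log 4k)\}\big)$$

*with noisy labels. If $k\ge2$ and all entries of $W$ are at most $k^{-\Omega(1)}$, the factor $\log 4k$ can be removed. For a noise-free family of the same kind, the mse is at least $1/2$ whenever $d\ge 24N\log 4k$.*

Thus an arbitrary bag system is worth about $N$ labeled examples. In the noisy model with known standard deviation, for classes of size $2^d$ with $d\ge\log n$, the two theorems determine the minimax error within a factor $O(\log 4k)$. They have the following consequences.

- **Overlap never weakens the guarantee.** We always have $N\ge m/k$, with equality for disjoint bags of size $k$. Hence $O(kd\log n/\varepsilon)$ bags suffice under any overlaps.
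- **Overlap can remove the dependence on bag size.** Suppose each bag has one private instance and draws the rest from a shared pool of at most $m/2$ instances. The private instances must then receive total weight at least $m/2$, so $N\ge m/4$ for every $k$.
- **Sliding windows have an exact rate.** Suppose all bags have size $k\ge2$ and every instance lies in at most $k$ bags. Then $W$ is uniform on each bag, and the minimax error above is $\Theta(\min\{1,kd/m\})$. The standard deviation is not needed in this case.

For noise-free labels, a logarithmic gap cannot be avoided. Section 5 gives two systems with the same $N$ and $k$ whose thresholds for learning differ by a factor of order $\log k$.

### 1.1 PREVIOUS RELATED WORK

The bound of Chauhan et al. [2024] concerns the loss that charges each bag for its best-fitting instance. We obtain linear dependence on $k$ by using a different loss. Their NP-hardness theorem concerns worst-case features, so it does not conflict with our algorithm. Gupta and Saket [2025] learn linear regressors efficiently from independent Gaussian bags with uniformly random primary instances. They also show that their bag-level loss recovers more general regressors up to scale. Agarwal et al. [2024] study how to form bags when the data holder may choose them.

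Weighting candidate pairs by their *known* probabilities of being linked is classical in record linkage [Lahiri and Larsen, 2005]. The closest guarantee to Theorem 1.1 that we know is due to Applebaum et al. [2026]. They learn from overlapping attribution sets when the position of the true instance follows a known or estimated prior $\pi$, and their bounds are governed by $\|\pi\|_2^2$. Our weights need no prior and work for all feasible assignments. A recent preprint of Chen et al. [2026] treats supervised learning with hidden correspondences. We have not been able to compare it with our results in detail. Its methods may overlap with the concentration arguments of Section 3, for which we claim no novelty.

When every bag contains all instances and $m=n$, injective MIR becomes regression without correspondence [Hsu et al., 2017]. Han and Niles-Weed [2024] use permanents to bound divergences between mixtures over uniformly random permutations. Our lower bound must handle matchings in an arbitrary bipartite graph, where that symmetry is absent.

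Revealing a matching in random order is the method of Radhakrishnan [1997]. It was developed for general marginals by Cuckler and Kahn [2009] and by Anari and Rezaei [2019], whose sequential comparison we adapt. Combining matrix scaling with the van der Waerden inequality follows Linial et al. [2000]. These works estimate permanents. We use the small *gap* between the two kinds of estimate to bound what a learner can infer.

### 1.2 OVERVIEW OF PROOF TECHNIQUES

**Generalization error bound.** We correlate the centered bag-labels with the predictions of a regressor, giving weight $W_{ji}$ to bag $j$ and instance $i$. Let $\Pi$ be the $0/1$ matrix of the true assignment. The correctly paired terms contribute a signal proportional to $\langle\Pi,W\rangle$. Since $W$ is the point of the assignment polytope nearest to the origin, $\langle\Pi,W\rangle\ge N$ for every $\Pi$. By injectiveness, the remaining terms form a quadratic form in independent variables with squared Frobenius norm at most $N$. This is the signal-to-noise ratio of $N$ labeled examples.

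**Lower bound.** A natural hard instance is a random assignment with marginals $W$, but the marginals alone are not enough. For cyclic sliding windows, a single random shift has the right marginals, yet a learner who guesses the shift recovers every pair. We need an assignment that stays unpredictable after much of it has been disclosed.

We take a maximum-entropy assignment and reveal its bags in random order. A naive predictor guesses each primary instance using only $W$ and the list of instances already taken. We compute its total log-loss exactly. The van der Waerden inequality shows that the entropy of the assignment is smaller than this by at most $N\log 4k$. So the best predictor does only slightly better than the naive one, and guesses drawn from its conditional laws succeed on $O(N\log 4k)$ bags in expectation. A chain rule turns this into a bound on the information in the labels.

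## 2 PRELIMINARIES

### 2.1 NOTATIONS AND PROBLEM DEFINITION

A *bag system* is a sequence $B_1,\dots,B_m$ of subsets of $[n]$, each of size at most $k$, whose union is $[n]$. We take $n\ge2$. An *assignment* is an injective map $\Gamma:[m]\to[n]$ with $\Gamma(j)\in B_j$. We assume that one exists, so $m\le n\le mk$.

A *fractional assignment* is a nonnegative $m\times n$ matrix $U=(u_{ji})$ that vanishes when $i\notin B_j$, has row sums $1$, and has column sums $c_i\le1$. Let $W$ be the one of least Frobenius norm and let $N=\|W\|_F^2$. Computing $W$ is a convex quadratic program. Each row has squared norm between $1/k$ and $1$, so

$$m/k\le N\le m\le n. \tag{1}$$

For $k\ge2$ and $\beta\in(0,1]$, the system is *$\beta$-spread* if all entries of $W$ are at most $k^{-\beta}$.

The examples $(\mathbf x_i,t_i)\in\mathcal X\times[-1,1]$, $i\in[n]$, are i.i.d., and $\mathcal D$ is the law of $\mathbf x_i$. The target is $f^*(\mathbf x)=\mathbb E[t\mid\mathbf x]$, with mean $\mu$ and standard deviation $s$. The labels are *noise-free* if $t=f^*(\mathbf x)$.

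The assignment $\Gamma$ is unknown and independent of the examples. The learner sees the bag system, all $\mathbf x_i$, and the bag-labels $y_j=t_{\Gamma(j)}$. Its error is $\|\hat h-f^*\|^2$, where $\|\cdot\|$ applied to a function is the $L_2(\mathcal D)$ norm. Up to rescaling the labels, the i.i.d. model of Chauhan et al. [2024] is the noise-free case with disjoint bags and uniform $\Gamma$.

We write $\mathbb E_n$, $\|\cdot\|_n$, $\mathrm{sd}_n$ and $\mathrm{Cov}_n$ for quantities under the empirical distribution of $\mathbf x_1,\dots,\mathbf x_n$. Logarithms are natural unless marked otherwise. The letter $C$ denotes absolute constants that may change between occurrences. Suprema over function classes are assumed measurable.

### 2.2 USEFUL CONCEPTS AND TOOLS

Let $\mathcal C(\xi,\mathcal F,q)$ be the number of $\ell_\infty$-balls of radius $\xi$ needed to cover the restriction of $\mathcal F$ to $q$ points, maximized over the points. For a class with values in $[-1,1]$, put

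$$\Lambda=\log\big(3n\cdot\mathcal C(1/n,\mathcal F,2n)\big)\ge1.$$

Then $\Lambda\le\log(3n|\mathcal F|)$. If $\mathcal F$ has pseudo-dimension at most $d$, with $d\ge1$, then $\Lambda=O(d\log n)$ [Anthony and Bartlett, 2009, Theorem 12.2].

Besides Birkhoff's theorem, we use two facts about nonnegative $n\times n$ matrices.

**Theorem 2.1** (Egorychev [1981], Falikman [1981]). *A doubly stochastic matrix has permanent at least $n!/n^n$.*

**Theorem 2.2** (Sinkhorn and Knopp [1967]). *Suppose $A\ne0$ and every positive entry of $A$ belongs to a permutation on which $A$ is positive. Then $A$ can be made doubly stochastic by multiplying its rows and columns by positive numbers.*

## 3 GENERALIZATION ERROR BOUND

The algorithm of Section 3.1 takes an estimate $\hat s\in[0,1]$ of $s$, which may depend on the data.

**Theorem 3.1.** *For every bag system, every oblivious assignment, every class $\mathcal F$ with values in $[-1,1]$ and every $\delta\in(0,1)$, the output $\hat h$ satisfies, with probability at least $1-\delta$,*

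$$\|\hat h-f^*\|^2\le C\Big(\inf_{h\in\mathcal F}\|h-f^*\|^2+\frac{\Lambda+\log(1/\delta)}{N}+(\hat s-s)^2\Big).$$

*If the labels are noise-free and $\hat s$ is the empirical standard deviation of $y_1,\dots,y_m$, the last term can be omitted.*

The algorithm does not use $\delta$, so integrating over $\delta$ also bounds the expected error.

### 3.1 MINIMUM-NORM WEIGHTED ASSIGNMENT

1. Compute $W$ and the mean $\bar y$ of the bag-labels. Set
$$r_i=\sum_jW_{ji}(y_j-\bar y),\qquad S(h)=\sum_ir_ih(\mathbf x_i).$$
2. For each $\ell\in[m]$, find $h_\ell\in\mathcal F$ minimizing $\sum_i\big(h(\mathbf x_i)-\bar y-nr_i/\ell\big)^2$.
3. Discard every $h_\ell$ with $\mathrm{sd}_n(h_\ell)\le\hat s/2$. Rescale the others to
$$h_\ell^\sharp=\bar y+\hat s\,\frac{h_\ell-\mathbb E_nh_\ell}{\mathrm{sd}_n(h_\ell)}.$$
4. Output the $h_\ell^\sharp$ with the largest value of $S$. If all were discarded, output the constant $\bar y$.

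For the analysis, condition on $\Gamma$ and let $\rho=(\Lambda+\log(1/\delta))/N\ge1/N$. Define

$$\mathcal G=\{\alpha h+b-f^*:\ h\in\mathcal F,\ \alpha\in[0,2],\ |b|\le3\}.$$

This class is bounded by $6$ and contains $\hat h-f^*$ and every $h_\ell^\sharp-f^*$. We may therefore assume $\rho\le1/2$, and hence $N\ge2$.

Let $\Pi_{ji}=\mathbf 1[\Gamma(j)=i]$, and let $c_i$ be the column sums of $W$. Put

$$W'_{ji}=W_{ji}-c_i/m,\qquad A=\Pi^{\mathsf T}W',\qquad\tau=\operatorname{tr}A.$$

The row and column sums of $W$ are at most $1$, so $\|W\|_{\rm op}\le1$. The matrix $W'$ arises from $W$ by applying an orthogonal projection to its columns. By injectiveness, $A$ consists of the rows of $W'$ together with zero rows. Therefore

$$\|A\|_F^2\le N,\qquad\|A\|_{\rm op}\le1,\qquad\sum_{i'}|A_{i'i}|\le2\ \text{ for all }i. \tag{2}$$

Since $\Pi$ is a fractional assignment, the optimality of $W$ gives $\langle\Pi-W,W\rangle\ge0$. As $\tau=\langle\Pi,W\rangle-\frac1m\sum_jc_{\Gamma(j)}$, we obtain

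$$N/2\le N-1\le\tau\le m. \tag{3}$$

### 3.2 UNIFORM DEVIATION BOUNDS

The first lemma is a weighted form of offset symmetrization [Liang et al., 2015].

**Lemma 3.2.** *Let $M\ge1$ and $\kappa\in(0,1]$. Let $\xi_1,\dots,\xi_n$ be i.i.d., let $\mathcal H$ be a class bounded by $M$, and fix $w\in[-M,M]^n$. For $0<\lambda\le\kappa/(8M^4)$,*

$$\mathbb E\exp\Big(\lambda\sup_{\phi\in\mathcal H}\Big[\Big|\sum_iw_i(\phi(\xi_i)-\mathbb E\phi)\Big|-\kappa\|w\|_2^2\,\mathbb E\phi^2\Big]\Big)\le C_M\,\mathcal C(M/n,\mathcal H,2n),$$

*where $C_M$ depends only on $M$.*

*Proof.* By considering both $w$ and $-w$, we may drop the absolute value at the cost of a factor $2$. Take an independent copy $\xi'$ of the sample. Write $v_i=w_i\phi(\xi_i)$, $v_i'=w_i\phi(\xi_i')$ and $\psi(v)=v+\kappa v^2/2$. The bracket equals

$$\mathbb E_{\xi'}\sum_i\Big[\psi(v_i)-\psi(v_i')-\frac\kappa2(v_i^2+v_i'^2)\Big].$$

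Jensen's inequality moves $\mathbb E_{\xi'}$ outside the supremum and the exponential. Randomly exchanging $\xi_i$ and $\xi_i'$ then multiplies the differences $\psi(v_i)-\psi(v_i')$ by independent uniform signs $\sigma_i$ and leaves the last term unchanged.

Condition on the $2n$ points. Replace $\phi$ by the center of its covering ball, clipped to $[-M,M]$. This changes the sum by at most a constant depending on $M$. For a fixed center we have $|\psi(v)|\le2M^2|v|$, so

$$\mathbb E_\sigma\exp\Big(\lambda\sum_i\sigma_i(\psi(v_i)-\psi(v_i'))\Big)\le\exp\Big(4\lambda^2M^4\sum_i(v_i^2+v_i'^2)\Big).$$

The negative quadratic term cancels this, because $4\lambda M^4\le\kappa/2$. Summing over the centers proves the lemma. □

**Lemma 3.3.** *With probability at least $1-\delta$, all $g\in\mathcal G$ satisfy*

$$\big|\|g\|_n^2-\|g\|^2\big|\le\tfrac12\|g\|^2+C\rho, \tag{4}$$

$$\big|S(g)/\tau-\mathrm{Cov}_n(f^*,g)\big|\le\tfrac1{16}\|g\|_n^2+C\rho, \tag{5}$$

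*and moreover*

$$(\bar y-\mathbb E_nf^*)^2+(\mathrm{sd}_n(f^*)-s)^2\le C\rho. \tag{6}$$

*For noise-free labels, on the same event, the empirical standard deviation of the $y_j$ is within $C\sqrt\rho$ of $s$.*

*Proof.* Write $g_0=g-\mathbb Eg$ and fix $\kappa=1/3000$. We apply Lemma 3.2 to the four classes formed by $g^2$, $g_0$, $(f^*-\mu)g_0$ and $(t-\mu)g_0$ as $g$ ranges over $\mathcal G$. Discretize $\alpha$ and the additive constant at scale $1/n$. This shows that, for an absolute $M$, each class is bounded by $M$ and has covering number at most $e^{C\Lambda}$ at radius $M/n$. By Markov's inequality, each supremum in Lemma 3.2 is at most $CN\rho$ except with probability $\delta/10$.

*Unweighted averages.* Take $w=\mathbf 1$ and recall that $n\ge N$. The class $g^2$ gives (4), since $\mathbb Eg^4\le36\|g\|^2$. We also have

$$\mathrm{Cov}_n(f^*,g)=\mathbb E_n[(f^*-\mu)g_0]-(\mathbb E_nf^*-\mu)\,\mathbb E_ng_0.$$

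Since $|f^*-\mu|\le2$, the classes $(f^*-\mu)g_0$ and $g_0$ give

$$|\mathrm{Cov}_n(f^*,g)-\mathrm{Cov}(f^*,g)|\le6\kappa\|g\|^2+C\rho. \tag{7}$$

*Diagonal terms.* Let $a_i=t_i-\mu$. We have $S(g)=\sum_{j,i}W'_{ji}y_jg(\mathbf x_i)$, and all row and column sums of $W'$ vanish. Hence

$$S(g)=\sum_iA_{ii}a_ig_0(\mathbf x_i)+Q(g),\qquad Q(g)=\sum_{i'\ne i}A_{i'i}a_{i'}g_0(\mathbf x_i).$$

The first sum has mean $\tau\,\mathrm{Cov}(f^*,g)$. By Lemma 3.2 with $w_i=A_{ii}$, and by (2), it is within $4\kappa N\|g\|^2+CN\rho$ of its mean for all $g$.

*Off-diagonal terms.* We decouple as in Rudelson and Vershynin [2013]. Let $T$ be a uniformly random subset of $[n]$. Set $w_i=4\sum_{i'\in T}A_{i'i}a_{i'}$ for $i\notin T$, and $w_i=0$ for $i\in T$. Then $|w_i|\le16$ and

$$Q(g)=\mathbb E_T\sum_iw_ig_0(\mathbf x_i).$$

For fixed $T$ we have $w=Ra$, where $\|R\|_{\rm op}\le4$ and $\|R\|_F^2\le16N$. The $a_i$ are independent and centered, and lie in an interval of length $2$. If $G$ is a standard Gaussian vector, Hoeffding's lemma gives

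$$\mathbb Ee^{\|w\|_2^2/64}=\mathbb Ee^{\langle G,Ra\rangle/\sqrt{32}}\le\mathbb Ee^{\|R^{\mathsf T}G\|_2^2/64}=\det\big(I-\tfrac1{32}RR^{\mathsf T}\big)^{-1/2}\le e^{N/2}.$$

The last step uses $(1-v)^{-1/2}\le e^v$ on $[0,1/2]$. It follows that $\mathbb E\exp\big((\|w\|_2^2-32N)_+/64\big)\le2$.

Let $Z=\sup_g\big(|Q(g)|-32\kappa N\|g\|^2\big)$. Since $\|g_0\|^2\le\|g\|^2\le36$,

$$Z\le\mathbb E_T\Big[\sup_g\Big(\Big|\sum_iw_ig_0(\mathbf x_i)\Big|-\kappa\|w\|_2^2\|g_0\|^2\Big)+36\kappa(\|w\|_2^2-32N)_+\Big].$$

Given $T$ and the examples indexed by $T$, the vector $w$ is fixed and is supported on the other examples. So Lemma 3.2 applies conditionally. With Jensen's inequality over $T$, this gives $\mathbb Ee^{\lambda Z}\le e^{C\Lambda}$ for a small absolute $\lambda>0$. Thus $Z\le CN\rho$ except with probability $\delta/10$.

Add the diagonal and off-diagonal bounds, divide by $\tau\ge N/2$, and use (7). The left side of (5) is then at most

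$$78\kappa\|g\|^2+C\rho\le\tfrac1{32}\|g\|^2+C\rho.$$

Now (4) gives (5).

*Scalar estimates.* By injectiveness the $y_j$ are i.i.d. with mean $\mu$. Hoeffding's inequality and (1) put both $\bar y$ and $\mathbb E_nf^*$ within $C\sqrt\rho$ of $\mu$. The variable $(f^*-\mu)^2$ is at most $4$ and has variance at most $4s^2$. Bernstein's inequality therefore gives

$$\big|\|f^*-\mu\|_n^2-s^2\big|\le C(s\sqrt\rho+\rho),$$

and so $\big|\|f^*-\mu\|_n-s\big|\le C\sqrt\rho$. Since $\mathrm{sd}_n(f^*)$ differs from $\|f^*-\mu\|_n$ by at most $|\mathbb E_nf^*-\mu|$, (6) follows. For noise-free labels, the same argument applies to $y_1,\dots,y_m$. We have used at most ten events, each failing with probability at most $\delta/10$. □

### 3.3 PROOF OF THEOREM 3.1

Work on the event of Lemma 3.3. Put

$$\eta_0=\rho+\inf_{h\in\mathcal F}\|h-f^*\|^2,\qquad\eta=\eta_0+(\hat s-s)^2.$$

**One candidate is accurate.** Let $\ell^*=\lceil\tau\rceil$, which lies in $[m]$ by (3). By (5), $|S(g)/\tau|\le C$ on $\mathcal G$. Hence $|S(g)/\ell^*-S(g)/\tau|\le C/\tau\le C\rho$.

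Write $g=h-f^*$. After dividing by $n$ and dropping a term independent of $h$, the objective in Step 2 for $\ell^*$ is

$$\|g\|_n^2-2\big[S(g)/\ell^*-\mathrm{Cov}_n(f^*,g)+(\bar y-\mathbb E_nf^*)\,\mathbb E_ng\big].$$

By (5), (6) and the AM–GM inequality, the bracket has absolute value at most $\|g\|_n^2/8+C\rho$. So the objective lies between $\frac34\|g\|_n^2-C\rho$ and $\frac54\|g\|_n^2+C\rho$. Compare $h_{\ell^*}$ with some $h_0\in\mathcal F$ satisfying $\|h_0-f^*\|^2\le\eta_0$, and apply (4). This gives

$$\|h_{\ell^*}-f^*\|_n^2\le C\eta_0. \tag{8}$$

Together with (6), it follows that

$$|\mathbb E_nh_{\ell^*}-\bar y|+|\mathrm{sd}_n(h_{\ell^*})-\hat s|\le C\sqrt\eta. \tag{9}$$

**The selected candidate is accurate.** Suppose first that $h_{\ell^*}$ is discarded. Then (9) gives $\hat s\le C\sqrt\eta$, and hence $\mathrm{sd}_n(f^*)\le C\sqrt\eta$. The output has empirical mean $\bar y$ and empirical standard deviation at most $\hat s$. Therefore $\|\hat h-f^*\|_n^2\le C\eta$.

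Suppose next that $h_{\ell^*}$ is kept. For each kept $\ell$, let $g_\ell=h_\ell^\sharp-f^*$. By (8) and (9), $\|g_{\ell^*}\|_n^2\le C\eta$. All $h_\ell^\sharp$ have the same empirical mean and variance, so

$$\mathrm{Cov}_n(f^*,g_\ell)=\tfrac12\big[\hat s^2-\mathrm{sd}_n(f^*)^2+(\bar y-\mathbb E_nf^*)^2\big]-\tfrac12\|g_\ell\|_n^2.$$

The first term does not depend on $\ell$. Since $S(\hat h-f^*)\ge S(g_{\ell^*})$, inequality (5) yields

$$\tfrac7{16}\|\hat h-f^*\|_n^2\le\tfrac9{16}\|g_{\ell^*}\|_n^2+C\rho\le C\eta.$$

In both cases, (4) gives $\|\hat h-f^*\|^2\le C\eta$. The noise-free claim follows from the last sentence of Lemma 3.3. □

**Remark 3.4** (linear regressors). Suppose $f^*$ is affine on $\mathbb R^d$. Take $\mathcal F$ to be the affine functions clipped to $[-1,1]$, a class of pseudo-dimension at most $d+1$. The proof only needs $h_{\ell^*}$ to do as well as $h_0=f^*$ in Step 2. We may therefore minimize over affine functions whose values at $\mathbf x_1,\dots,\mathbf x_n$ lie in $[-1,1]$, and then clip. This is a convex quadratic program, so the whole algorithm runs in polynomial time.

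**Remark 3.5** (uniform weights). Suppose all bags have size $k$ and each instance lies in at most $k$ bags. The weights $1/k$ are then feasible, and they are optimal by (1). Hence $\tau\in[N-1,N]$ for every assignment, and the proof of (8) applies with $N$ in place of $\ell^*$. One least-squares problem therefore gives error $C\eta_0$, without using $\hat s$.

## 4 LOWER BOUND FOR EVERY BAG SYSTEM

Let $\mathcal D$ be any distribution, and let $\phi_1,\dots,\phi_d$ be orthonormal functions of mean zero under $\mathcal D$. For $\gamma>0$ and $\theta\in\{-1,1\}^d$, put

$$f_\theta=\frac\gamma{\sqrt d}\sum_{a=1}^d\theta_a\phi_a.$$

Assume that every $f_\theta$ is bounded by $1$. In problem $\theta$, the label $t\in\{-1,1\}$ has conditional mean $f_\theta(\mathbf x)$. All these problems have $s=\gamma$.

**Theorem 4.1.** *For every bag system and every learner, even one that knows $\mathcal D$, $\gamma$ and the $\phi_a$, there are $\theta$ and a fixed assignment $\Gamma$ such that*

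$$\mathbb E\|\hat h-f_\theta\|^2\ge\gamma^2\Big(1-\frac{2K\gamma^2}d\Big),\qquad K=6N\log4k.$$

*If the system is $\beta$-spread and every $f_\theta$ is bounded by $1/2$, the same holds with $K=256N/\beta$.*

To deduce Theorem 1.2, let $\mathcal D$ be uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ and let $\phi_a(\mathbf x)=\sqrt d\,x_a$. Then $f_\theta(\mathbf x)=\gamma\langle\theta,\mathbf x\rangle$ takes the values $\pm\gamma$. The choice $\gamma^2=\frac14\min\{1,d/K\}$ gives error at least $\frac18\min\{1,d/K\}$. The choice $\gamma=1$ is noise-free and gives error at least $1-12N\log(4k)/d$.

### 4.1 A HIGH-ENTROPY ASSIGNMENT

For $c\in[0,1]$, define $\Psi(c)=\int_0^1\log(1-cz)\,dz$. With the convention $0\log0=0$,

$$c\,\Psi(c)=-c-(1-c)\log(1-c).$$

The next lemma is the entropy form of Theorem 2.1, extended to rectangular matrices.

**Lemma 4.2.** *For every fractional assignment $U$ there is a random assignment $\Gamma$ with $\Pr[\Gamma(j)=i]=u_{ji}$ and*

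$$H(\Gamma)\ge-\sum_{j,i}u_{ji}\log u_{ji}+\sum_ic_i\Psi(c_i).$$

*Proof.* Let $r=n-m$. If $r>0$, append $r$ rows with entries $(1-c_i)/r$ to $U$. The resulting square matrix $V$ is doubly stochastic.

Let $\mathcal M$ be the set of permutations on which $V$ is positive. Some law on $\mathcal M$ with full support has marginals $V$. To see this, subtract from $V$ a small multiple of the average permutation matrix in $\mathcal M$, and apply Birkhoff's theorem to the remainder.

The law of maximum entropy with marginals $V$ therefore also has full support on $\mathcal M$. By Lagrange multipliers it has the form

$$\Pr[\pi]=\frac{\prod_jL_{j\pi(j)}}{\operatorname{per}L},$$

where $L$ is nonnegative and has the same support as $V$. Scaling the rows and columns of $L$ does not change this law. By Theorem 2.2 we may take $L$ to be doubly stochastic. Theorem 2.1 and Gibbs' inequality in each row now give

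$$H(\pi)=\log\operatorname{per}L-\sum_{j,i}V_{ji}\log L_{ji}\ge\log\frac{n!}{n^n}-\sum_{j,i}V_{ji}\log V_{ji}.$$

Let $\Gamma$ be the restriction of $\pi$ to the first $m$ rows. Then $H(\Gamma)\ge H(\pi)-\log r!$, so

$$H(\Gamma)\ge-\sum_{j,i}u_{ji}\log u_{ji}-\sum_i(1-c_i)\log(1-c_i)+\log\frac{n!}{n^n}-\log\frac{r!}{r^r},$$

where $0^0=1$. Each term of the sequence $q!/q^q$ is at least $1/e$ times the previous term. Hence the last two terms sum to at least $-m=-\sum_ic_i$. □

### 4.2 THE ASSIGNMENT STAYS UNPREDICTABLE

Give the bags independent uniform times $z_1,\dots,z_m\in[0,1]$, independent of $\Gamma$. The *history* of bag $j$ consists of all the times, together with the values $\Gamma(j')$ for which $z_{j'}<z_j$. Let $p_j=(p_{ji})_i$ be the conditional law of $\Gamma(j)$ given its history. Thus $\|p_j\|_2^2$ is the conditional probability that a guess drawn from this law is correct.

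**Lemma 4.3.** *Let $\Gamma$ be as in Lemma 4.2. Let $\Delta=\sum_{j,i}u_{ji}^2\log(4/u_{ji})$, and let $u_{\max}$ be the largest entry of $U$. Then*

$$\mathbb E\sum_j\|p_j\|_2^2\le6\Delta. \tag{10}$$

*If $u_{\max}<1$, then also*

$$\mathbb E\sum_{j:\,z_j\le1/2}\|p_j\|_2^2\le e^4\|U\|_F^2+\frac{3\Delta}{\log(1/u_{\max})}. \tag{11}$$

*Proof.* All sums range over pairs with $u_{ji}>0$. Call $i$ *free for $j$* if no bag earlier than $j$ is assigned to $i$. By injectiveness, the events $\{\Gamma(j')=i\}$ for different $j'$ are disjoint. Hence

$$\Pr[i\text{ is free for }j\mid z_j=z]=1-(c_i-u_{ji})z=:\alpha_{ji}(z)\ge u_{ji}.$$

Define the naive prediction

$$q_{ji}=\frac{u_{ji}}{\alpha_{ji}(z_j)}\,\mathbf 1[i\text{ is free for }j]\in[0,1].$$

It is determined by the history and is positive whenever $p_{ji}$ is. Also $\mathbb Eq_{ji}=u_{ji}=\mathbb Ep_{ji}$.

Write $\mathrm{kl}(p,q)=p\log(p/q)-p+q\ge0$. For each fixed order, the chain rule gives $\mathbb E\sum_{j,i}p_{ji}\log p_{ji}=-H(\Gamma)$. The instance $\Gamma(j)$ is always free for $j$ and is independent of $z_j$, so

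$$-\mathbb E\sum_{j,i}p_{ji}\log q_{ji}=-\mathbb E\sum_j\log q_{j\Gamma(j)}=\sum_{j,i}u_{ji}\big[-\log u_{ji}+\Psi(c_i-u_{ji})\big].$$

Adding these identities and applying Lemma 4.2 cancels the terms $u_{ji}\log u_{ji}$:

$$\mathbb E\sum_{j,i}\mathrm{kl}(p_{ji},q_{ji})\le\sum_{j,i}u_{ji}\big[\Psi(c_i-u_{ji})-\Psi(c_i)\big].$$

For $0<u\le c\le1$,

$$\begin{aligned}\Psi(c-u)-\Psi(c)&=\int_0^1\log\Big(1+\frac{uz}{1-cz}\Big)dz\le\int_0^1\log\Big(1+\frac u{1-z}\Big)dz\\&=(1+u)\log(1+u)-u\log u\le u\log(4/u).\end{aligned}$$

The last step uses the convexity of $(1+u)\log(1+u)$ on $[0,1]$. We conclude that

$$\mathbb E\sum_{j,i}\mathrm{kl}(p_{ji},q_{ji})\le\Delta. \tag{12}$$

*Proof of (10).* The second derivative of $\mathrm{kl}(p,q)$ in $p$ is $1/p\ge1$. So $(p-q)^2\le2\,\mathrm{kl}(p,q)$, and hence $p^2\le2q^2+4\,\mathrm{kl}(p,q)$. Writing $u=u_{ji}$, we have

$$\mathbb Eq_{ji}^2=u^2\int_0^1\frac{dz}{\alpha_{ji}(z)}\le u^2\int_0^1\frac{dz}{1-(1-u)z}\le u^2\big(1+\log(1/u)\big).$$

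Indeed, for $u<1$ the last integral is $\log(1/u)/(1-u)$, and $u\log(1/u)\le1-u$. Thus $\mathbb E\sum q_{ji}^2\le\Delta$, and (10) follows from (12).

*Proof of (11).* For $p\in[0,1]$ and $q\in(0,1]$, we claim that

$$p^2\le e^4q^2+\frac{3\,\mathrm{kl}(p,q)}{\log(e/q)}. \tag{13}$$

This is clear if $p\le e^2q$. Otherwise let $v=\log(p/q)>2$. Then $\mathrm{kl}(p,q)\ge pv/2$, while

$$p\log(e/q)=pv+p\log(e/p)\le v+1\le3v/2.$$

Multiplying the latter by $p$ proves (13).

If $z_j\le1/2$, then $\alpha_{ji}(z_j)\ge1/2$. So $q_{ji}\le2u_{\max}$ and $\log(e/q_{ji})\ge\log(1/u_{\max})$. We also get $\mathbb E\big[q_{ji}^2\mathbf 1[z_j\le1/2]\big]\le u_{ji}^2$. Summing (13) and using (12) proves (11). □

From now on take $U=W$. Jensen's inequality with weights $W_{ji}^2/N$, followed by (1), gives

$$\Delta\le N\log(4m/N)\le N\log4k. \tag{14}$$

For a $\beta$-spread system we have $\log4k\le3\log k$. The right side of (11) is then at most $(e^4+9/\beta)N\le64N/\beta$.

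### 4.3 INFORMATION IN THE BAG-LABELS

Write $X=(\mathbf x_1,\dots,\mathbf x_n)$ and $Y=(y_1,\dots,y_m)$. Let $\mathsf U$ be the uniform law on $\{-1,1\}^m$.

**Lemma 4.4.** *Draw $\Gamma$ from Lemma 4.2 with $U=W$. Suppose the labels are signs with conditional mean $f$, where $\mathbb Ef=0$. Then*

$$\mathbb E_X\,\mathrm{KL}(P_{Y\mid X}\,\|\,\mathsf U)\le K\|f\|^2,\qquad K=6N\log4k.$$

*If the system is $\beta$-spread and $|f|\le1/2$, the same holds with $K=256N/\beta$.*

*Proof.* Let $\omega\equiv1$ in the first case, and $\omega(z)=2\cdot\mathbf 1[z\le1/2]$ in the second. By injectiveness, given $X$ and $\Gamma$ the $y_j$ are independent signs with means $f(\mathbf x_{\Gamma(j)})$. Since $\mathbb E\omega(z_j)=1$, we get the same law of $(X,Y)$ by first drawing the times and then drawing independent signs with means $\omega(z_j)f(\mathbf x_{\Gamma(j)})$.

By convexity, conditioning on the times can only increase the expected divergence. Apply the chain rule in the order of the times. In the term for bag $j$, use convexity again to condition also on the history of $j$.

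Given $X$, this history and the earlier labels, the law of $\Gamma(j)$ is still $p_j$. This is because $X$ is independent of $\Gamma$ and the times, and the earlier labels depend on $\Gamma$ only through the history. So the conditional mean of $y_j$ is $\omega(z_j)\sum_ip_{ji}f(\mathbf x_i)$.

A sign of mean $v$ has divergence at most $v^2$ from a uniform sign. Therefore

$$\begin{aligned}\mathbb E_X\,\mathrm{KL}(P_{Y\mid X}\,\|\,\mathsf U)&\le\mathbb E\sum_j\omega(z_j)^2\Big(\sum_ip_{ji}f(\mathbf x_i)\Big)^2\\&=\|f\|^2\;\mathbb E\sum_j\omega(z_j)^2\|p_j\|_2^2.\end{aligned}$$

The equality holds because the $f(\mathbf x_i)$ are i.i.d., centered, and independent of $(z_j,p_j)$. Lemma 4.3 and (14) complete the proof. □

### 4.4 PROOF OF THEOREM 4.1

We use an information-theoretic form of the hypercube argument of Assouad [1983]. Draw $\theta$ uniformly, and independently draw $\Gamma$ as in Lemma 4.4. The law of $X$ does not depend on $\theta$, so

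$$I(\theta;X,Y)=I(\theta;Y\mid X)\le\mathbb E_{\theta,X}\,\mathrm{KL}(P_{Y\mid X,\theta}\,\|\,\mathsf U)\le K\gamma^2.$$

Let $b_a=\mathbb E[\theta_a\mid X,Y]$. Pinsker's inequality and the independence of the coordinates of $\theta$ give

$$\tfrac12\sum_a\mathbb Eb_a^2\le\sum_aI(\theta_a;X,Y)\le I(\theta;X,Y)\le K\gamma^2.$$

By Bessel's inequality and the optimality of the posterior mean,

$$\begin{aligned}\mathbb E\|\hat h-f_\theta\|^2&\ge\sum_a\mathbb E\Big(\langle\hat h,\phi_a\rangle-\frac{\gamma\theta_a}{\sqrt d}\Big)^2\\&\ge\frac{\gamma^2}d\sum_a(1-\mathbb Eb_a^2)\ge\gamma^2\Big(1-\frac{2K\gamma^2}d\Big).\end{aligned}$$

Some fixed pair $(\theta,\Gamma)$ has error at least this average. □

## 5 THE LOGARITHM IN THE NOISE-FREE CASE

Consider noise-free labels, a small constant target error, and classes of size $2^d$ with $d\ge\log n$. Theorems 3.1 and 4.1 place the threshold value of $d$ between constant multiples of $N$ and $N\log4k$. Both extremes occur.

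Fix positive integers $b$ and $k$. Let $\mathcal B_1$ consist of $bk$ disjoint bags of size $k$. Let $\mathcal B_2$ consist of $b$ disjoint blocks of $k$ instances, each block appearing $k$ times as a bag. Both systems have $m=bk$ and $N=b$.

**Proposition 5.1.** *Suppose the labels are noise-free.*

1. *On $\mathcal B_1$, for every $d\ge4N$, some class of size $2^d$ forces expected mse at least $1/2$.*
2. *On $\mathcal B_2$, for every finite class $\mathcal F\ni f^*$ and every $\varepsilon>0$, some learner has mse at most $4\varepsilon$ except with probability $|\mathcal F|\,(2/(\varepsilon k))^{N/2}$.*

In particular, for fixed $\varepsilon$ and large $k$, the system $\mathcal B_2$ suffices for all classes of size $2^d$ with $d\le\frac N4\log_2(\varepsilon k/2)$.

*Proof.* On $\mathcal B_1$, choose the primary instances independently and uniformly. Every $p_j$ is then uniform, so $\sum_j\|p_j\|_2^2=N$. The arguments of Sections 4.3 and 4.4 apply with $K=N$. The linear family with $\gamma=1$ gives the first claim.

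On $\mathcal B_2$, the learner sees the multiset of labels in each block. It returns any $h\in\mathcal F$ that reproduces all these multisets, as $f^*$ does. Fix $h$ with $\Pr[h\ne f^*]>\varepsilon$. For a sufficiently fine finite partition of $[-1,1]$ into intervals, $h(\mathbf x)$ and $f^*(\mathbf x)$ lie in different intervals with probability more than $\varepsilon$. By averaging over a random union of these intervals, there is a set $E$ such that

$$g=\mathbf 1_E(h)-\mathbf 1_E(f^*)\in\{-1,0,1\}$$

is nonzero with probability at least $\varepsilon/2$.

If $h$ reproduces the multiset of a block, then $g$ sums to zero on that block. Let $J$ be the number of nonzero terms. Given $J$, the number of terms equal to $1$ is binomial. The sum cannot vanish for odd $J$, and for even $J$ it vanishes with probability at most $\binom J{J/2}2^{-J}\le(J+1)^{-1/2}$. The variable $J$ is itself binomial, with $k$ trials and success probability at least $\varepsilon/2$. Hence

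$$\mathbb E(J+1)^{-1/2}\le\big(\mathbb E(J+1)^{-1}\big)^{1/2}\le\big(2/(\varepsilon k)\big)^{1/2}.$$

The $N$ blocks are independent, so a union bound over $h$ gives the stated failure probability. Finally, $\Pr[h\ne f^*]\le\varepsilon$ implies $\|h-f^*\|^2\le4\varepsilon$. □

## 6 CONCLUSION

For i.i.d. instances and oblivious injective assignments, the minimum-norm fractional assignment measures the worst-case value of any system of overlapping bags, up to logarithmic factors. It gives the weights for a reduction to least squares, and its maximum-entropy rounding gives a hard distribution of primary instances.

Three questions remain. For noisy labels, we removed the factor $\log4k$ only for spread systems, and we do not know whether this is possible for all systems. The general noisy upper bound uses the standard deviation of the target, and the exact cost of not knowing it is open. Finally, our results do not cover correlated feature-vectors, or bags and primary instances that depend on the data.
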